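# Provable concept learning from one binary label with rough additive effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for recovering continuous latent concepts through an unrestricted smooth decoder need more classes as the number of concepts grows. We show that two classes can be enough, even without smoothness. Suppose that the log-odds of a binary label are a sum of continuous effects of scalar concepts, and that the non-global local minima of these effects have distinct depths. If every effect is nowhere monotone, then the data distribution determines the number of concepts, each concept up to reparametrization, and its effect. The decoder can be any homeomorphism onto a closed set. With two or more concepts, nowhere monotonicity is also necessary. Both conditions hold almost surely after an arbitrarily small Brownian perturbation of any effects.

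For Brownian effects on the unit cube and bi-Lipschitz decoders, a uniform error $\varepsilon$ in the log-odds gives a concept error of order $\varepsilon^2$, up to logarithms, for any number of concepts. In a model of this kind with $d$ latent variables and at least two concepts, the minimax rate is $n^{-1/(d+1)}$ up to logarithms. Our estimator is not computationally efficient. We also show that the two-class guarantee stated by Taeb et al. (2022) for Gaussian concepts is false.

## 1 Introduction

Consider a screening programme that stores an image $X$ of each participant and one outcome $Y\in\{0,1\}$. Many anatomical quantities may affect the risk, and nobody has annotated or even listed them. An interpretable predictor would discover these *concepts* and report the risk as a sum with one term per concept. Can a single outcome determine what the concepts are?

Taeb et al. (2022) proposed that it can. In their model the concepts are independent and Gaussian given the label, and the decoder that produces $X$ is only assumed continuous and one-to-one. They state that two classes with distinct variance ratios identify all concepts, even when their number is unknown. This would remove a major obstacle, since the standard theorems of nonlinear independent component analysis (ICA) ask for $2k+1$ classes to recover $k$ such concepts.

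A count suggests that the proposal cannot work. Two classes give one log-odds function, and a decoder appears free to move points along its level sets. For Gaussian concepts this objection is correct. We show that it is wrong for generic continuous effects, where the topology of the log-odds encodes the whole coordinate system.

The reason is an identity. Define the *depth* of a local minimum as the height one must climb to reach a lower point. Depth does not depend on coordinates, and **the depth of a sum of separate effects is the minimum of their depths**. So if the effects have distinct depths, two local minima of the log-odds with equal depth must share the value of one concept.

Our contributions are as follows.

1. **Gaussian concepts.** With two classes, at least two concepts and at least three latent variables, the guarantee of Taeb et al. fails (*Sec. 3.1*).
2. **Exact identification.** Among additive models with distinct depths and at least two concepts, one binary label identifies the concepts if and only if every effect is nowhere monotone. The decoder is any closed embedding, the concepts may be dependent, and their number is unknown. The conditions hold generically (*Sec. 3.2*).
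3. **Sharp rates.** For Brownian effects on the cube and bi-Lipschitz decoders, we find the stability exponent and the minimax rate, both up to logarithms (*Sec. 3.3*).

Roughness is a real restriction: it excludes every continuously differentiable effect. For Brownian effects smoothed at a small scale, and bi-Lipschitz decoders, we still identify the concepts down to nearly that scale.

### 1.1 Related work

Table 1 summarizes the closest guarantees.

| | Decoder | Observed classes | Source of identification |
|---|---|---|---|
| Hyvärinen et al. (2019); Khemakhem et al. (2020) | smooth, injective | $2k+1$ | variation across classes |
| Yang et al. (2022) | smooth, volume preserving | 2 | variation across classes |
| Kivva et al. (2022) | piecewise affine | none | Gaussian mixture prior |
| Manring and Huang (2026) | real analytic | none | kinks in the density |
| Barin-Pacela et al. (2024) | diffeomorphism | none | density jumps (quantized concepts only) |
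| Theorem 1 | any closed embedding | 2 | rough additive effects |

*Table 1: Identifiability results for $k$ concepts.*

**Many classes or restricted decoders.** For general smooth decoders, recent work on concepts uses many environments or a diverse collection of classes (Rajendran et al., 2024; Zheng et al., 2025). Fewer environments suffice for linear decoders (Lee et al., 2026), triangular decoders (Montagna and Locatello, 2026) and the restricted classes in Table 1. We know of no earlier valid theorem that recovers arbitrarily many continuous concepts exactly from two classes under arbitrary homeomorphic mixing.

**Irregular densities.** The closest in spirit are Barin-Pacela et al. (2024) and Manring and Huang (2026), who use singularities of the latent density as landmarks. They need a smooth decoder to preserve those singularities. We use the log-odds, which involve no Jacobian, and an invariant that every homeomorphism preserves.

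**Other works.** Depth appears in simulated annealing (Hajek, 1988) and, as persistence, in computational topology (Edelsbrunner et al., 2002; Cohen-Steiner et al., 2007). Our identity is a pointwise form of the degree-zero Künneth formula for persistence (Polterovich et al., 2017; Gakhar and Perea, 2019). Neveu and Pitman (1989) studied Brownian extrema of a given depth, and Zhou et al. (2021) used persistence to score disentanglement. The counting step in Theorem 2 is borrowed from traitor tracing (Chor et al., 1994). Our counterexamples adapt the twists of Hyvärinen and Pajunen (1999).

## 2 Modeling concepts with additive effects

The latent space is $\mathcal Z=I_1\times\dots\times I_k\times S$. The $I_i\subseteq\mathbb R$ are nondegenerate intervals and carry the concepts. The connected metric space $S$, possibly a point, carries the *style*. An **additive model** consists of a pair $(Z,Y)$, where $Z$ has full support in $\mathcal Z$, and a decoder $f$, with

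$$X=f(Z),\qquad \log\frac{\mathbb P(Y=1\mid Z=z)}{\mathbb P(Y=0\mid Z=z)}=F(z):=\sum_{i=1}^k\ell_i(z_i).\tag{1}$$

The *effects* $\ell_i$ are continuous. The decoder is a homeomorphism from $\mathcal Z$ onto a closed subset of $\mathbb R^q$. If $\mathcal Z$ is compact, every continuous one-to-one map qualifies.

We call the model *anti-causal* if the concepts are independent given $Y$, with positive continuous densities $p_{i,y}$, and the style is independent of the concepts and the label. Then (1) holds with $\ell_i=\log(p_{i,1}/p_{i,0})$ up to constants. Taeb et al. consider Gaussian $p_{i,y}$.

A *competitor* is any other additive model. We write $\mathcal W=I'_1\times\dots\times I'_{k'}\times S'$ for its latent space, $g$ for its decoder and $G(w)=\sum_jm_j(w_j)$ for its log-odds. Suppose that it gives the same law of $(X,Y)$. Then both decoders have the support of $X$ as their image, so $h=g^{-1}\circ f$ is a homeomorphism. The two log-odds are continuous and agree almost surely, so $F=G\circ h$.

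**Definition 1.** A model is *identifiable* if, for every competitor with the same law of $(X,Y)$, there are an injection $i\mapsto j(i)$ and homeomorphisms $\varphi_i:I'_{j(i)}\to I_i$ such that

$$z_i=\varphi_i\big(h_{j(i)}(z)\big)\qquad\text{for all }z\text{ and }i,\tag{2}$$

each $m_{j(i)}-\ell_i\circ\varphi_i$ is constant, and all other $m_j$ are constant.

The definition also covers additive noise that is independent of $(Z,Y)$ and has a known law whose characteristic function is almost everywhere nonzero. Such noise can be deconvolved within each class.

## 3 Identifying concepts from one label

All proofs are in the supplementary material.

### 3.1 Smooth effects and their shortcomings

**Proposition 1 (one smooth effect destroys identifiability).** *Consider an anti-causal model with $k\ge2$ concepts and $k_s\ge0$ real style variables with a positive continuous density, where $k+k_s\ge3$. Suppose that $\ell_1$ is continuously differentiable and nonconstant on some interval. Then a competitor with the same latent law and the same law of $(X,Y)$ violates (2).*

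Gaussian concepts with unequal class variances have nonconstant quadratic effects. The competitor then has the true prior, a continuous one-to-one decoder and the true likelihood, but it mixes the concepts. Hence Lemma 1 and Theorem 1 of Taeb et al. (2022) do not hold as stated. Their proof assumes that continuous injections preserving Gaussianity are linear, and our competitor is a counterexample to that step.

### 3.2 Depth as a remedy

For a continuous function $H$, a point $x$ and a tolerance $\tau\ge0$, put

$$D^\tau_H(x)=\inf\Big\{\max_\gamma H-H(x):\ \gamma\text{ is a path from }x\text{ to some }x'\text{ with }H(x')<H(x)-\tau\Big\},$$

with $\inf\emptyset=\infty$. This quantity is nondecreasing in $\tau$ and invariant under homeomorphisms. The **depth** is $D_H=D^0_H$. A **well** is a point with $0<D_H<\infty$. On an interval, every well is a local minimum that is not global.

**Lemma 1 (depth of a sum).** *For $F$ as in (1), $K\ge k$ and $\tau\ge0$,*

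$$D_F^\tau(z)\le\min_iD^\tau_{\ell_i}(z_i)\le D_F^{K\tau}(z)+K\tau .$$

*In particular, $D_F(z)=\min_iD_{\ell_i}(z_i)$.*

The next assumption takes the place of distinct variance ratios.

**Assumption 1 (distinct depths).** No two wells have the same depth, whether they belong to the same effect or to different effects.

A function is *nowhere monotone* if it is not monotone on any nondegenerate interval.

**Theorem 1 (one label identifies the concepts).** *Let an additive model satisfy Assumption 1. If every effect is nowhere monotone, the model is identifiable. If $k\ge2$ and some effect is monotone on an interval, it is not.*

The competitor need not satisfy either condition, and it may use any number of concepts. The converse refers to all additive competitors, whereas Proposition 1 stays within the anti-causal class.

**Proposition 2 (the conditions are generic).** *Let $\ell_1^0,\dots,\ell_k^0$ be any continuous functions, let $\sigma>0$, and let $B_1,\dots,B_k$ be independent two-sided Brownian motions. Almost surely, the effects $\ell_i^0+\sigma B_i$ are nowhere monotone and satisfy Assumption 1.*

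For example, take the Gaussian model, multiply each $p_{i,1}$ by $e^{\sigma B_i}$ and renormalize. For every $\sigma>0$, the resulting anti-causal model is almost surely identifiable.

### 3.3 Guarantees for approximate fits and finite samples

A learned model matches neither the log-odds nor the support exactly. To measure the consequences, let $\mathcal Z=[0,1]^d$ and $\mathcal W=[0,1]^{d'}$, with the concepts as the first $k$ and $k'$ coordinates. All norms are maximum norms. We assume that both decoders are $L$-bi-Lipschitz, so that they change distances by a factor between $1/L$ and $L$.

**Definition 2.** A competitor is *$\varepsilon$-close* if there is $\lambda\in[0,\varepsilon^2]$ with the following properties. Call $(z,w)$ a *matched pair* when $\|f(z)-g(w)\|\le\lambda$.

* Every point of either cube belongs to a matched pair.
* $|F(z)-G(w)|\le\varepsilon$ whenever $\|f(z)-g(w)\|\le4L^2\lambda$.

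For $\lambda=0$, this says that the images coincide and the log-odds differ by at most $\varepsilon$. We write $\omega_i$ for the modulus of continuity of $\ell_i$.

**Theorem 2 (stability).** *There is an absolute constant $C$ with the following property. Let $\ell_1,\dots,\ell_k$ be independent standard Brownian motions on $[0,1]$. Let $K\ge k$, $L\ge1$ and $0<\varepsilon\le1/e$, and suppose that*

$$\rho:=C(KL)^{20}\,\varepsilon^2\log^9(1/\varepsilon)<1/2 .$$

*With probability at least $1-\varepsilon$, the following holds simultaneously for all $L$-bi-Lipschitz $f$ and all $\varepsilon$-close, $L$-bi-Lipschitz competitors with $k'\le K$. There are an injection $j(\cdot)$ and monotone functions $\varphi_i$ such that*

$$|z_i-\varphi_i(w_{j(i)})|\le\rho\qquad\text{for all }i\text{ and all matched pairs}.$$

*Moreover, each $m_{j(i)}(w_{j(i)})-\ell_i(z_i)$, as a function of the matched pair, and each remaining $m_j$ oscillate by at most $2\varepsilon+\sum_l\omega_l(\rho)$.*

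The numbers of style variables and pixels do not enter the bound. For $k\ge2$ and $L\ge11$, the exponent $2$ cannot be increased (Sec. A.5).

Theorem 2 also applies to some smooth effects. Suppose that the true effects are Brownian paths smoothed at scale $s$. They lie within $O(\sqrt{s\log(1/s)})$ of the unsmoothed paths. Any bi-Lipschitz competitor with the true law is therefore close to the unsmoothed model. With high probability, it recovers the concepts to accuracy $s\,\mathrm{polylog}(1/s)$, for fixed $K$ and $L$.

For finite samples, we consider the anti-causal model in which $Y$ is a fair coin and

$$Z\mid Y=0\text{ is uniform on }[0,1]^d,\qquad Z\mid Y=1\text{ has density proportional to }e^{\sum_{i\le k}B_i(z_i)}.\tag{3}$$

An estimator sees $n$ independent copies of $(X,Y)$ and returns an encoder $e:\mathbb R^q\to\mathbb R^{\hat k}$. Its loss is $1$ if $\hat k\ne k$. Otherwise its loss is

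$$\inf\ \max_i\ \sup_z\big|z_i-\varphi_i\big(e_{j(i)}(f(z))\big)\big|,$$

where the infimum runs over permutations $j(\cdot)$ and monotone functions $\varphi_i$.

**Theorem 3 (minimax rate).** *Fix $2\le k\le d\le q$ and $L\ge11$. For almost every realization of the Brownian paths in (3), there are $c,C>0$ such that:*

*(a) An estimator that knows only $d$ and $L$ has loss at most $Cn^{-1/(d+1)}\log^{11}n$ with probability tending to one, uniformly over $L$-bi-Lipschitz decoders.*

*(b) For every estimator and all large $n$, some $L$-bi-Lipschitz decoder makes the loss at least $c\,(n\log n)^{-1/(d+1)}$ with probability at least $1/4$.*

For comparison, estimating a Lipschitz function of $d$ variables from direct noisy measurements has the slower rate $n^{-1/(d+2)}$ (Stone, 1982).

### 3.4 Interpreting the recovered concepts

Theorem 1 does not depend on the training objective. It applies to any autoencoder, flow or adversarial model that has the form (1) and reproduces the law of $(X,Y)$.

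Under its conditions, the contribution $\ell_i(z_i)$ of each concept to each prediction is determined up to a constant. Surplus latent variables have constant effects, so no sparsity penalty is needed to count the concepts. A traversal of the learned coordinate $j(i)$ changes concept $i$ and no other concept. It may also change the style, about which we make no claim.

## 4 Future outlook

Our estimator searches over all bi-Lipschitz decoders. Depths on a neighborhood graph are easy to compute, so an efficient method with the same rate may exist. Theorem 2 assumes a uniform error in the log-odds, and we do not know whether an average error gives a dimension-free exponent. Finally, whether real concepts have effects with enough local extrema is an empirical question that we have not studied.

---

# Supplementary material

## A Proofs of the theoretical results

### A.1 Proof of Lemma 1: depth of a sum

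The first inequality follows by moving one coordinate at a time.

For the second, let $\gamma$ be a path from $z$ to a point where $F<F(z)-K\tau$. Put $u_i(t)=\ell_i(\gamma_i(t))-\ell_i(z_i)$. Some $u_i$ ends below $-\tau$, so we may define

$$T=\inf\{t:\min_iu_i(t)<-\tau\}.$$

On $[0,T]$ every $u_l$ is at least $-\tau$. Hence $u_i\le\sum_lu_l+K\tau$ there, for every $i$. For some $i$ there are times $t_n\to T$ with $u_i(t_n)<-\tau$. For this $i$,

$$D^\tau_{\ell_i}(z_i)\le\lim_n\max_{[0,t_n]}u_i=\max_{[0,T]}u_i\le\max_\gamma F-F(z)+K\tau .$$

Taking the infimum over $\gamma$ finishes the proof. ∎

### A.2 Proof of Theorem 1: exact identification

We use two lemmas, proved at the end of this section.

**Lemma 2.** *If $\ell$ is continuous and nowhere monotone, every nondegenerate interval contains wells of arbitrarily small depth.*

**Lemma 3.** *Let $k\ge2$, and let $T$ be a homeomorphism of $\mathcal Z$ with $F\circ T=F$. Suppose that $T(z)=z$ whenever $(z_1,z_2)$ lies outside some compact rectangle in the interior of $I_1\times I_2$, and that $T$ changes a concept coordinate at some point. Then the model with latent variable $T(Z)$, decoder $f\circ T^{-1}$ and effects $\ell_i$ generates the same data and violates (2).*

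**Proof of Theorem 1.** Assume that all effects are nowhere monotone, and take a competitor with the same law. Since $F=G\circ h$, Lemma 1 gives

$$\min_iD_{\ell_i}(z_i)=\min_jD_{m_j}(h_j(z))\qquad\text{for all }z.\tag{4}$$

Fix a concept $i$. Call $j$ *admissible at $z$* if $h_j(\tilde z)=h_j(z)$ implies $\tilde z_i=z_i$.

*Step 1: every $z$ has an admissible index.* Suppose not. For each $j$, choose $z^j$ with $h_j(z^j)=h_j(z)$ and $z^j_i\ne z_i$. Let $\kappa=\frac12\min_j|z^j_i-z_i|$.

For $\tilde a,a\in\mathcal Z$, replace the $j$th coordinate of $h(\tilde a)$ by $h_j(a)$ and apply $h^{-1}$. Call the result $R_j(\tilde a,a)$. The map $R_j$ is continuous, and $R_j(z^j,z)=z^j$. So there are product neighborhoods $U$ of $z$ and $U_j$ of $z^j$ such that

$$|a_i-z_i|<\kappa,\qquad|R_j(\tilde a,a)_i-z_i^j|<\kappa\qquad(a\in U,\ \tilde a\in U_j).\tag{5}$$

By Lemma 2, choose $a\in U$ and $\tilde a^j\in U_j$ whose concept coordinates are all wells. Choose $a_i$ last, with a depth $\eta$ smaller than that of every other chosen well.

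By (4), all concept coordinates of $h(a)$ have depth at least $\eta$, and one of them, say the $j$th, has depth exactly $\eta$. Also by (4), all concept coordinates of $h(\tilde a^j)$ have depth greater than $\eta$.

Now apply (4) at $z^*=R_j(\tilde a^j,a)$. It gives $\min_lD_{\ell_l}(z^*_l)=\eta$. By Assumption 1, the only well of depth $\eta$ is the well $a_i$ of $\ell_i$. So $z_i^*=a_i$, which contradicts (5).

*Step 2: the index does not depend on $z$.* Suppose that $j$ is admissible at $z$ and $j'\ne j$ is admissible at $z'$. Some $w\in\mathcal W$ has both $w_j=h_j(z)$ and $w_{j'}=h_{j'}(z')$. Therefore $z_i=h^{-1}(w)_i=z'_i$.

Thus points with different $i$th coordinates have the same unique admissible index. Any two points differ in that coordinate from some third point, so one index $j(i)$ is admissible everywhere. Hence (2) holds for a continuous surjection $\varphi_i$.

*Step 3: $\varphi_i$ is a homeomorphism.* The set $\varphi_i^{-1}(t)$ is the image of the connected set $\{z_i=t\}$ under $h_{j(i)}$, so it is an interval. If it were nondegenerate, $\{z_i=t\}$ would contain a nonempty open subset of $\mathcal Z$, which is impossible. So $\varphi_i$ is a continuous bijection between intervals, and hence a homeomorphism.

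If $j(i)=j(l)$ with $i\ne l$, then $z_l$ would be a function of $z_i$. So $j(\cdot)$ is injective. Finally,

$$\sum_jm_j(w_j)=\sum_i\ell_i\big(\varphi_i(w_{j(i)})\big)\qquad\text{on all of }\mathcal W.$$

Varying one coordinate at a time gives the claims about the effects.

*The converse.* Let $k\ge2$, and let $\ell_1$ be monotone on an open interval $A$. We construct $T$ as in Lemma 3, acting only on $(z_1,z_2)$.

If $\ell_1$ is constant on a subinterval, take a nontrivial homeomorphism that fixes $z_2$ and is supported in a small rectangle over that subinterval.

Otherwise $\ell_1$ is strictly monotone on $A$. Then $u=\ell_1(z_1)+\ell_2(z_2)$ and $z_2$ are topological coordinates on $A\times\operatorname{int}I_2$, with open image. In these coordinates, take a nontrivial homeomorphism that fixes $u$ and is supported in a small rectangle. ∎

**Proof of Lemma 2.** Given $\eta>0$, shrink the interval until $\ell$ oscillates on it by less than $\eta$. Since $\ell$ is nonconstant there, the interval contains a point $t_0$ and a nondegenerate compact subinterval $A$ on which $\ell>\ell(t_0)$.

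There are $t_1<t_2<t_3$ in $A$ with $\ell(t_2)<\min(\ell(t_1),\ell(t_3))$. Otherwise $\ell$ would be monotone on each side of its maximizer in $A$. A minimizer of $\ell$ on $[t_1,t_3]$ has positive depth, because any path to a lower point passes $t_1$ or $t_3$. The path to $t_0$ shows that its depth is below $\eta$. ∎

**Proof of Lemma 3.** The data are unchanged, the new log-odds are $F\circ T^{-1}=F$, and $h=T$. Suppose that (2) holds. Outside the rectangle it reads $z_i=\varphi_i(z_{j(i)})$, which forces $j(i)=i$. Every value of $z_i$ occurs outside the rectangle, so $\varphi_i$ is the identity. Then $T$ fixes all concept coordinates, a contradiction. ∎

### A.3 Proofs of Propositions 1 and 2

We first define a *twist* with center $c$ and radius $b$ in a chosen coordinate plane of $\mathbb R^d$. Let $|x|_*$ be the maximum of the Euclidean norm of $x$ in that plane and the absolute values of its other coordinates. Let $\alpha$ equal $\pi$ on $[0,\frac12]$, vanish on $[1,\infty)$ and be linear in between. The twist rotates the two chosen coordinates of $x$ about $c$ by the angle $\alpha(|x-c|_*/b)$.

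By Fubini's theorem and polar coordinates, the twist preserves Lebesgue measure. The twist and its inverse are $(1+2\pi)$-Lipschitz for $|\cdot|_*$. They are therefore $11$-Lipschitz for the maximum norm.

**Proof of Proposition 1.** Put $d=k+k_s$. Near an interior point with $\ell_1'(z_1)\ne0$, use the topological coordinates $\zeta=(F(z),z_2,\dots,z_d)$. A change of variables in $z_1$ alone shows that the law of $Z$ has a positive continuous density in these coordinates.

Restrict this law to a small closed box and normalize it. The successive conditional distribution functions of $\zeta_1,\dots,\zeta_d$ define a homeomorphism from the box onto $[0,1]^d$ that carries the law to Lebesgue measure. Its first coordinate is an increasing function of $\zeta_1$, and its second depends only on $(\zeta_1,\zeta_2)$.

Take a twist in coordinates $2$ and $3$ supported in the interior of the cube. Pull it back to the box and extend it by the identity. The resulting map $T$ preserves $F$ and the law of $Z$, so it preserves the law of $(Z,Y)$. It changes $z_2$ somewhere, and Lemma 3 applies. ∎

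**Proof of Proposition 2.** Write $\ell_i=\ell^0_i+\sigma B_i$. Divide an interval $[s,t]$ with rational endpoints into $n$ equal parts. The normal distribution function $\Phi$ is log-concave, so the probability that all $n$ increments of $\ell_i$ are nonnegative is at most

$$\Phi\left(\frac{\ell_i^0(t)-\ell_i^0(s)}{\sigma\sqrt{n(t-s)}}\right)^n\longrightarrow0 .$$

The same holds for nonpositive increments. Hence the effects are almost surely nowhere monotone.

A well $t$ of such an effect is a local minimum and is not a local maximum. Its depth is $\ell_i(u)-\ell_i(t)$ for some local maximum $u$, namely the highest point passed on the better side before $\ell_i$ first drops below $\ell_i(t)$.

Suppose that two different wells have the same depth. Then there are compact intervals $A_1,\dots,A_4$, taken from a fixed countable family, with

$$\max_{A_2}\ell_i-\min_{A_1}\ell_i=\max_{A_4}\ell_l-\min_{A_3}\ell_l .\tag{6}$$

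We can choose $A_1$ disjoint from $A_2$, and also from $A_3\cup A_4$ when $l=i$.

Fix such a configuration. Let $\beta$ be smooth and compactly supported, equal to $1$ on $A_1$ and to $0$ on the intervals just required to be disjoint from it. The function $\beta-\beta(0)$ lies in the Cameron–Martin space. So $B_i=\xi(\beta-\beta(0))+B'$, where $\xi$ is a nondegenerate normal variable independent of $B'$.

Given $B'$ and the other paths, the difference between the two sides of (6) is affine in $\xi$ with slope $-\sigma$. Thus (6) has probability zero. A countable union over configurations finishes the proof. ∎

### A.4 Proof of Theorem 2: stability

At finite precision a single depth no longer names a concept value. We use the collection of depths in a short window instead.

Write $\ell_i=B_i$. For a large absolute constant $C_1$, set

$$\Lambda=3L^2,\quad\theta=8K^3\varepsilon,\quad N=\lceil C_1K^2\log\tfrac1\varepsilon\rceil,\quad Q=\lceil C_1\log\tfrac1\varepsilon\rceil,\quad\delta_0=C_1K^2\Lambda^4N^2Q^2\theta .$$

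For $\delta\in[\delta_0,2\delta_0]$, put $r=N\delta^2$ and $\rho_0=(\Lambda^2+4)r$. Then $\rho_0=O\big((KL)^{20}\varepsilon^2\log^9\frac1\varepsilon\big)$. We choose $C$ so that $6\rho_0\le\rho$ for all such $\delta$.

Since $\rho<1/2$, we have $\rho_0<1/12$ and $K\le1/\varepsilon$, and we can choose $\delta$ so that $1/r$ is an integer. Also $\theta\le\delta/4$ and $\lambda\le\varepsilon^2\le r$. Divide $[0,1]$ into closed *windows* of length $r$.

For matched pairs $(z,w)$ and $(z',w')$ and any $s\ge\lambda$, the bi-Lipschitz bounds give

$$\|z-z'\|\le s\ \Longrightarrow\ \|w-w'\|\le L(Ls+2\lambda)\le\Lambda s,\tag{7}$$

and likewise with the two models exchanged. Define

$$\mu^\tau(z)=\min_iD^\tau_{B_i}(z_i),\qquad\nu^\tau(w)=\min_jD^\tau_{m_j}(w_j).$$

We use three lemmas, proved below.

**Lemma 4 (transfer).** *Let $(z,w)$ and $(z',w')$ be matched pairs.*

*(i) For every path $\gamma$ from $z$ to $z'$, there is a path $\gamma'$ from $w$ to $w'$ such that every point of $g(\gamma')$ lies within $4L^2\lambda$ of $f(\gamma)$.*

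*(ii) With $\tau'=K\tau+2\varepsilon$, we have $\nu^\tau(w)\le\mu^{\tau'}(z)+\tau'$ and $\mu^\tau(z)\le\nu^{\tau'}(w)+\tau'$.*

**Lemma 5 (Brownian depths).** *There is an absolute constant $p>0$ such that, with probability at least $1-\varepsilon$, there are finite sets $M_i(U)\subset U$ and $\Sigma_l(V)\subset\mathbb R$ with the following properties, for all $i,l$ and all windows $U,V$.*

*(i) $U$ contains a point of $B_i$-depth at least $4\delta$. The set $M_i(U)$ has at least $pN/2$ points. Each $t\in M_i(U)$ has a number $\eta(t)\in[\delta,2\delta]$ with $D^\tau_{B_i}(t)=\eta(t)$ for all $\tau\le\theta$.*

*(ii) If $t$ is within $\Lambda^2r$ of $V$, $\tau\le\theta$ and $D^\tau_{B_l}(t)\in[\delta/2,3\delta]$, then $D^\tau_{B_l}(t)$ is within $\theta$ of $\Sigma_l(V)$.*

*(iii) If at least $pN/(2K^2)$ points $t\in M_i(U)$ have $\eta(t)$ within $3\theta$ of $\Sigma_l(V)$, then $l=i$ and every point of $U$ is within $\rho_0$ of every point of $V$.*

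**Lemma 6 (four corners).** *Let $x_1,x_2,e$ be real functions on a set, and let $(x_1,x_2)$ take all four values in $\{0,1\}^2$. Then $x_1$ and $x_2$ cannot both be within distance less than $1/2$ of monotone functions of $e$ at every point.*

**Proof of Theorem 2.** We work on the event of Lemma 5. Put $\tau_0=0$ and $\tau_{s+1}=K\tau_s+2\varepsilon$, so that $\tau_4\le\theta$. Fix a concept $i$.

*Step 1: each matched pair $(z,w)$ has an index $j$ such that*

$$|\tilde z_i-z_i|\le\rho_0\quad\text{for every matched pair }(\tilde z,\tilde w)\text{ with }\tilde w_j=w_j.\tag{8}$$

Let $U$ be a window containing $z_i$, and let $t\in M_i(U)$ and $\eta=\eta(t)$. Form a point $a$ from $z$ as follows. Set $a_i=t$, and move every other concept coordinate within its window to a point of depth at least $4\delta$. Then $\|a-z\|\le r$, and $\mu^\tau(a)=\eta$ for all $\tau\le\theta$.

Match $a$ to a point $v$. Lemma 4(ii) gives

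$$\nu^{\tau_1}(v)\ge\eta-\tau_1,\qquad\nu^{\tau_3}(v)\le\eta+\tau_4 .$$

Assign to $t$ an index that attains the minimum in $\nu^{\tau_3}(v)$. Some index $j$ is assigned to at least $pN/(2K)$ points of $M_i(U)$. We show that this index satisfies (8).

Take $(\tilde z,\tilde w)$ as in (8), and let $V_l$ be a window containing $\tilde z_l$. Move every concept coordinate of $\tilde z$ within its window to a point of depth at least $4\delta$. Match the result to a point $\tilde v$. Then $\nu^{\tau_1}(\tilde v)\ge4\delta-\tau_1$.

For a point $t$ assigned to $j$, with its $v$ and $\eta$, let $v^*$ be $\tilde v$ with its $j$th coordinate replaced by $v_j$. Then

$$\nu^{\tau_1}(v^*)\ge\eta-\tau_1,\qquad\nu^{\tau_3}(v^*)\le\eta+\tau_4 .$$

Match $v^*$ to a point $z^*$. Lemma 4(ii) gives

$$\eta-\tau_1-\tau_2\le\mu^{\tau_2}(z^*)\le\eta+\tau_3+\tau_4 .$$

By (7) and $w_j=\tilde w_j$, we have $\|v^*-\tilde w\|\le\Lambda r$, and hence $\|z^*-\tilde z\|\le\Lambda^2r$. So, for some $l$, the point $z^*_l$ lies within $\Lambda^2r$ of $V_l$, and $D^{\tau_2}_{B_l}(z_l^*)$ lies within $2\theta$ of $\eta$. By Lemma 5(ii), $\eta$ is within $3\theta$ of $\Sigma_l(V_l)$.

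The same $l$ occurs for at least $pN/(2K^2)$ of the points $t$. Lemma 5(iii) now gives (8).

*Step 2: the index is the same for all pairs.* Suppose that $(z,w)$ and $(z',w')$ have different indices $j$ and $j'$. Choose $\tilde w$ with $\tilde w_j=w_j$ and $\tilde w_{j'}=w'_{j'}$, and match it to a point $\tilde z$. Two uses of (8) give $|z_i-z_i'|\le2\rho_0<1/2$.

So a pair with $z_i=0$ and a pair with $z_i=1$ have the same index. Every other pair has its $z_i$ at distance at least $1/2$ from one of these two, so it has that index too. Call it $j=j(i)$.

For each $t\in[0,1]$, choose a matched pair with $w_j=t$ and define $\varphi(t)=z_i$. Then $|z_i-\varphi(w_j)|\le\rho_0$ for all matched pairs.

*Step 3: monotonicity.* Let $s<t<u$. Apply Lemma 4(i) to the straight segment joining the points of $\mathcal Z$ that define $\varphi(s)$ and $\varphi(u)$. The resulting path contains a point with $j$th coordinate $t$. Any match of that point lies within $5L^3\lambda\le\rho_0$ of the segment. Therefore $\varphi(t)$ lies within $2\rho_0$ of the interval between $\varphi(s)$ and $\varphi(u)$.

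After reflecting $w_j$ if necessary, assume $\varphi(0)\le\varphi(1)$. Since $\varphi$ takes a value at most $\rho_0$, we get $\varphi(0)\le3\rho_0$. Hence, for $s<t$,

$$\varphi(s)\le\max(\varphi(0),\varphi(t))+2\rho_0\le\varphi(t)+5\rho_0 .$$

The monotone function $\varphi_i(t)=\sup_{s\le t}\varphi(s)$ therefore satisfies $|z_i-\varphi_i(w_j)|\le6\rho_0\le\rho$. By Lemma 6, $j(\cdot)$ is injective.

*Step 4: the effects.* Take matched pairs $(z,w)$ and $(z',w')$ and an index $j$. Replace $w_j$ by $w'_j$, and match the result to a point $z''$. Then $m_j(w_j')-m_j(w_j)$ is within $2\varepsilon$ of $F(z'')-F(z)$.

By (8), $|z''_l-z_l|\le\rho_0$ whenever $j(l)\ne j$. If $j=j(i)$, then also $|z_i''-z_i'|\le\rho_0$. Summing the moduli of continuity gives both oscillation bounds. ∎

**Proof of Lemma 4.** (i) If $\lambda=0$, take $\gamma'=g^{-1}\circ f\circ\gamma$. Otherwise choose consecutive points $z=z^0,\dots,z^M=z'$ on $\gamma$ whose successive images are at most $\lambda$ apart. Match them to points $w=w^0,\dots,w^M=w'$, and join these by segments.

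We have $\|w^s-w^{s+1}\|\le3L\lambda$. So the image of the $s$th segment lies within $3L^2\lambda+\lambda\le4L^2\lambda$ of $f(z^s)$.

(ii) Apply (i) to a path that ends where $F<F(z)-\tau-2\varepsilon$, after matching its endpoint. The new path ends where $G<G(w)-\tau$, and $\max_{\gamma'}G\le\max_\gamma F+\varepsilon$. Thus

$$D_G^\tau(w)\le D_F^{\tau+2\varepsilon}(z)+2\varepsilon .$$

Combining this with Lemma 1 gives

$$\nu^\tau(w)\le D^{K\tau}_G(w)+K\tau\le D_F^{\tau'}(z)+\tau'\le\mu^{\tau'}(z)+\tau' .$$

The other inequality is symmetric. ∎

**Proof of Lemma 5.** Divide each window into $N$ *blocks* of length $\delta^2$, and each block into $Q$ *cells* of equal length. For a block starting at $t_0$, the rescaled path

$$\tilde B(s)=\big(B_i(t_0+\delta^2s)-B_i(t_0)\big)/\delta,\qquad0\le s\le1,$$

is a standard Brownian motion. These paths are independent across blocks and across concepts.

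*Two kinds of block.* Call a block *deep* if $\tilde B$ stays within $1/4$ of the piecewise linear function with values $0,-5,0$ at $0,\frac12,1$. On a deep block, $B_i$ oscillates by more than $4\delta$, and its minimizer has depth at least $4\delta$.

Call a block *marked* if $\tilde B$ stays within $1/4$ of the piecewise linear function with values

$$0,\ -4,\ -\tfrac{13}4,\ -\tfrac{13}4,\ -\tfrac52,\ -6\qquad\text{at}\qquad0,\ \tfrac15,\ \tfrac25,\ \tfrac35,\ \tfrac45,\ 1 .$$

Both kinds have positive probability. Let $p$ be the smaller of the two probabilities.

For any block, define

$$\eta=\delta\Big(\max_{[3/5,\,1]}\tilde B-\min_{[0,\,2/5]}\tilde B\Big).$$

The variable $\eta/\delta$ contains $\tilde B(\frac35)-\tilde B(\frac25)$ as an independent summand. Hence $\eta$ has a density bounded by $\sqrt{5/(2\pi)}/\delta<1/\delta$.

On a marked block, $\eta\in[\delta,2\delta]$. Let $t$ be the point of the block that corresponds to the minimizer on $[0,\frac25]$. Going left from $t$, one climbs more than $3\delta$ before reaching a lower value. Going right, one climbs exactly $\eta$ before reaching a lower value, and then descends below $B_i(t)-\delta$ without climbing higher. So $D_{B_i}^\tau(t)=\eta$ for all $\tau\le\delta$. Let $M_i(U)$ consist of these points, one for each marked block in $U$.

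*The sets $\Sigma_l(V)$.* Let $V^+$ be the union of the windows that meet the $(\Lambda^2+2)r$-neighborhood of $V$. There are at most $2\Lambda^2+7\le3\Lambda^2$ of them. Define

$$\Sigma_l(V)=\Big\{\max_{A'}B_l-\min_AB_l:\ A,A'\text{ are cells in }V^+\Big\}.$$

This set has at most $9\Lambda^4N^2Q^2$ elements. It depends only on the increments of $B_l$ in $V^+$.

*Three events.* We use $k\le1/\varepsilon$ and $\delta\ge\varepsilon$ to count cases.

(E1) Every $B_i$ oscillates by less than $\delta/2$ on every cell. By the Brownian maximal inequality, each of the at most $Q\varepsilon^{-3}$ cases fails with probability at most $2e^{-Q/32}$.

(E2) For every $i$, every window has at least $pN/2$ deep blocks and at least $pN/2$ marked blocks. By Chernoff's bound, each of the at most $\varepsilon^{-3}$ cases fails with probability at most $2e^{-pN/8}$.

(E3) Whenever $i\ne l$ or $U\not\subset V^+$, fewer than $m:=pN/(2K^2)$ blocks of $B_i$ in $U$ have $\eta$ within $3\theta$ of $\Sigma_l(V)$. To bound the failure probability, condition on $\Sigma_l(V)$, which is independent of these blocks. Each block then independently has this property with probability at most

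$$\frac{6\theta\cdot9\Lambda^4N^2Q^2}{\delta}\le\frac{54}{C_1K^2}\le\frac p{16K^2}.$$

The expected count is at most $m/8$. By Chernoff's bound, each of the at most $\varepsilon^{-6}$ cases fails with probability at most $(e/8)^m\le2^{-m}$.

For a sufficiently large absolute constant $C_1$, each of the three events fails with probability at most $\varepsilon/3$. Event (E2) gives (i), and event (E3) gives (iii).

*Proof of (ii).* By symmetry, suppose that the infimum defining $D^\tau_{B_l}(t)$ is realized to the right of $t$. Let $T=\inf\{s>t:B_l(s)<B_l(t)-\tau\}$. Then

$$D^\tau_{B_l}(t)=B_l(u)-B_l(t),$$

where $u$ maximizes $B_l$ on $[t,T]$.

On $[t,T]$ the path oscillates by at most $3\delta+\tau<4\delta$. By (E2), this interval contains no whole window. So $T-t\le2r$, and every cell that meets $[t,T]$ lies in $V^+$.

Let $A$ and $A'$ be cells containing $t$ and $u$, respectively. We have $\min_AB_l\ge B_l(t)-\tau$, since otherwise (E1) would give $D^\tau_{B_l}(t)<\delta/2$.

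The value $B_l(u)$ exceeds both $B_l(t)$ and $B_l(T)$ by at least $\delta/2$. By (E1), $A'$ contains neither $t$ nor $T$. Thus $A'\subset[t,T]$ and $B_l(u)=\max_{A'}B_l$. It follows that $D^\tau_{B_l}(t)$ is within $\tau\le\theta$ of $\max_{A'}B_l-\min_AB_l\in\Sigma_l(V)$. ∎

**Proof of Lemma 6.** Replacing $x_i$ by $1-x_i$ where needed, assume that both monotone functions are nondecreasing. The first makes $e$ strictly larger at a point with value $(1,0)$ than at a point with value $(0,1)$. The second gives the opposite inequality. ∎

### A.5 Proof of Theorem 3: the minimax rate

The log-odds in (3) are $\sum_iB_i(z_i)$ plus a constant, and the constant affects no depth. We fix paths with the following two almost sure properties.

* By Lévy's modulus of continuity, $\omega_i(t)\le C\sqrt{t\log(1/t)}$ for $t\le1/2$.
* By the Borel–Cantelli lemma, the conclusion of Theorem 2 holds with $K=d$ for all sufficiently small $\varepsilon$ of the form $2^{-s}$.

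Constants may now depend on the paths, $d$ and $L$.

**Upper bound.** Put $b=n^{-1/(d+1)}$ and $\varepsilon_n=\sqrt b\,\log n$. For each sample $X_s$, let $\hat F_s$ be the log-odds of the average label among the samples within distance $b$ of $X_s$.

Divide the latent cube into congruent subcubes of side between $b/(8L)$ and $b/(4L)$. By Chernoff's bound, with probability tending to one, every subcube contains at least $cnb^d=c/b$ samples. On this event, the sample is within Hausdorff distance $b/4$ of $f(\mathcal Z)$, and each average uses at least $c/b$ labels.

Condition on the latent samples and apply Hoeffding's inequality to each average. The function $F$ is bounded and obeys Lévy's modulus. So, with probability tending to one,

$$|\hat F_s-F(z)|\le C\sqrt{b\log n}\le\varepsilon_n/2\qquad\text{whenever }\|f(z)-X_s\|\le9L^2b.\tag{9}$$

These probability bounds are uniform in $f$.

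The estimator selects an $L$-bi-Lipschitz map $g$ on $[0,1]^d$ and a continuous additive function $G=\sum_{j\le d}m_j(w_j)$ that satisfy two constraints:

* The image of $g$ is within Hausdorff distance $b$ of the sample.
* $|G(w)-\hat F_s|\le\varepsilon_n$ whenever $\|g(w)-X_s\|\le b$.

By (9), the true pair $(f,F)$ satisfies both constraints, and so does every pair uniformly close to it. The selection can therefore be made from a fixed countable dense family.

Every feasible pair is $2\varepsilon_n$-close, with $\lambda=2b$. Indeed, the two images are within Hausdorff distance $2b$. If $\|f(z)-g(w)\|\le8L^2b$, choose $X_s$ within $b$ of $g(w)$. Then (9) gives $|F(z)-G(w)|\le2\varepsilon_n$.

Round $2\varepsilon_n$ up to a power of two and apply Theorem 2. This gives $\rho=O(b\log^{11}n)$.

The encoder sends $x$ to a point $w$ that minimizes $\|g(w)-x\|$. It keeps the coordinates whose effects oscillate by more than $1/\log n$. The oscillation bound in Theorem 2 is $o(1/\log n)$, and every $B_i$ is nonconstant. So for large $n$ the kept coordinates are exactly $j(1),\dots,j(k)$. The point $z$ and the minimizer for $f(z)$ form a matched pair, which proves (a).

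**Lower bound.** Let $f_0$ be the inclusion of the cube in $\mathbb R^q$. Let $f_1=f_0\circ T$, where $T$ is the twist of radius $b<1/4$ in the $(z_1,z_2)$-plane about the center $z^\circ$ of the cube. Both decoders are $11$-bi-Lipschitz.

Given $Y=0$, they produce the same law. Given $Y=1$, their densities are bounded below. These densities differ by at most $C\sqrt{b\log(1/b)}$, and only on a set of volume at most $(2b)^d$. The Kullback–Leibler divergence between the two $n$-sample laws is therefore at most

$$Cnb^{d+1}\log(1/b).$$

Take $b=c(n\log n)^{-1/(d+1)}$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $1/2$.

No encoder has loss below $b/2$ under both decoders. To see this, note that $f_0=f_1$ at the corners of the cube. Each of the $k$ outputs is assigned to some concept under $f_0$. By Lemma 6, the output assigned to $z_1$ under $f_1$ must also be assigned to $z_1$ under $f_0$. The corners force the two monotone functions to have the same direction.

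Now let $u$ be the first coordinate vector. The two observations

$$f_0\big(z^\circ\pm\tfrac b2u\big)=f_1\big(z^\circ\mp\tfrac b2u\big)$$

have first concepts that differ by $b$, in opposite orders under the two decoders. The output would have to order these observations strictly in both ways, which is impossible.

The two probabilities of loss at least $b/2$ thus sum to at least $1/2$, which proves (b). ∎

The same example shows that the exponent in Theorem 2 is optimal. The competitor with decoder $f_1$ and the true effects is $O(\sqrt{b\log(1/b)})$-close to the model with decoder $f_0$. By the argument above, its concept error is at least $b/2$.
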